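\documentclass[preprint,amsmath,amssymb]{revtex4}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Topological obstruction to temporal precision in large random
networks of oscillators with saturating recurrent input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An isolated phase oscillator reproduces its response when the same white
noise is replayed. We prove that a large random network of such
oscillators does not. We assume all-to-all Gaussian couplings of variance
$\gamma^2/N$, smooth pulses, a recurrent input that saturates at an
arbitrary level, and mild conditions on the phase response. For every
$\gamma>0$ and every nonzero noise amplitude, once the size $N$ is large,
the largest Lyapunov exponent and the long-time mean distance between
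trials have positive lower bounds independent of $N$. The cause is
topological. For elements on a closed manifold driven by nondegenerate
noise, the same conclusion holds whenever the first or second homotopy
group of the manifold is nontrivial. If both groups vanish and the
dimension is not four, a suitable bias and noise make networks of all
sizes precise.
\end{abstract}

\maketitle

A code written in spike times is useful only if the same stimulus produces
the same spike times again. Isolated neurons pass this test \cite{bryant}.
For a phase oscillator the reason is understood: two copies started at
different phases are pulled together by a common noise \cite{tanaka}.
Whether a network inherits this property is a harder question. Teramae and
Fukai treated two trials as two uncoupled copies of a random network and
derived, by averaging and a mean-field closure, an equation for the
distribution of spike-time differences \cite{tf08}. In the cases they
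solved, this distribution has positive width at every nonzero coupling. An
earlier calculation of theirs, with a different closure, had instead
predicted a critical coupling below which the network is precise
\cite{tf07}. These works left open the cases of biased couplings and of
subthreshold neurons, as well as the relation to chaos.

Lin, Shea-Brown, and Young proved that acyclic oscillator networks have no
positive Lyapunov exponent, and simulations of recurrent networks show
both signs \cite{lsy,lajoie}. For random networks of rate units there is a
detailed large-$N$ theory \cite{scs,clark}, according to which a strong
enough input suppresses chaos \cite{suppress}. In globally coupled
systems, fluctuations of the local expansion rate are known to amplify
small disturbances and to raise the largest exponent \cite{global}. Proofs
of a positive exponent in many dimensions have typically relied on
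strongly expanding elements or on weak dissipation \cite{rigorous}. We
know of none for driven oscillator networks at general coupling. In a
separate line of work, Li, and Elworthy and Rosenberg, showed that moment
stability of a single stochastic flow forces homotopy groups of its state
space to vanish \cite{li}. That idea is the starting point of
Lemma~\ref{l:persist} below.

We show that this property of one element decides the behavior of a large
network. In the model defined below, which has smooth pulses and a
saturating recurrent input, oscillator networks have no critical coupling
independent of $N$, and no noise amplitude keeps them precise as they
grow. The result concerns finite networks with fixed couplings, at all
times and from all initial states. It uses neither averaging nor a
closure. We also determine, apart from dimension four, the closed state
spaces on which a nondegenerate stimulus can make large networks precise.

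The state of each element lies on a closed connected manifold $M$ of
dimension $d\ge1$, embedded in a Euclidean space. Every trial obeys the
Stratonovich equations
\begin{equation}
 dx_i=F(x_i)\,dt+Z(x_i)\big[S(I_i)+s_i(t)\big]dt
 +\sum_{a=0}^m Z_a(x_i)\circ dW_i^a,\qquad
 I_i=\sum_{j=1}^N g_{ij}h(x_j).
 \label{model}
\end{equation}
The vector fields $F$, $Z\not\equiv0$, $Z_a$ and the nonconstant pulse
shape $h$ are smooth, and $Z_0=\sigma Z$ with $\sigma>0$. The function $S$
and all its derivatives are bounded, and $S'>0$. An example is
$S(I)=I_*\tanh(I/I_*)$ with $I_*$ as large as we like. The stimulus
consists of independent Wiener processes $W_i^a$ and arbitrary
deterministic measurable signals with $|s_i|\le s_*$. The $g_{ij}$ are
independent Gaussian variables of mean $\mu/N$ and variance $\gamma^2/N$,
where $\mu\in\mathbb R$ and $\gamma>0$. The control parameter $q$ of
Ref.~\cite{tf08} corresponds to $\gamma^2/\sigma^2$. We treat two classes
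of elements.
\begin{itemize}
\item[(P)] Phase oscillators: $M=\mathbb R/2\pi\mathbb Z$, $F=1$, $m=0$,
the phase response $Z$ has least period $2\pi$, and $Zh'\not\equiv0$.
\item[(E)] Elements with nondegenerate noise: the vectors
$(Z_a(x),Z_a(x'))$ span $T_xM\times T_{x'}M$ for $x\ne x'$, and the
vectors $(Z_a(x),DZ_a(x)v)$ span $T_{(x,v)}TM$ for $v\neq0$.
\end{itemize}
Two trials $x$ and $x'$ share the couplings and the stimulus and differ in
their initial states. Their distance is
\[
 \rho(t)=\Big(\frac1N\sum_i|x_i'(t)-x_i(t)|^2\Big)^{1/2}.
\]
We write $\Psi_t$ for the flow of Eq.~(\ref{model}). Except in
Lemma~\ref{l:matrix}, expectations are taken with $g$ fixed.

\begin{theorem}\label{t:main}
Assume (P), or assume (E) with $\pi_1(M)\ne0$ or $\pi_2(M)\ne0$. There are
constants $c,C,\varepsilon>0$, independent of $N$, such that the following
holds for a set of matrices $g$ whose probability tends to one as
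$N\to\infty$. For all signals, all pairs of distinct initial states, and
all $t\ge0$,
\begin{equation}
 \E\,\rho(t)^{-\varepsilon}\le C+Ce^{-ct}\rho(0)^{-\varepsilon}.
 \label{main}
\end{equation}
Moreover, for every initial state $x$ and every tangent vector $v\neq0$,
\begin{equation}
 \liminf_{t\to\infty}t^{-1}\log|D\Psi_t(x)v|\ge c
 \quad\text{almost surely}.
 \label{lyap}
\end{equation}
\end{theorem}

\begin{theorem}\label{t:converse}
Let $\pi_1(M)=\pi_2(M)=0$, and let $d\ne4$ or $M$ be the standard $S^4$.
Given $F,Z,\sigma,h,S,s_*$ and $K>0$, there are smooth fields
$B,Z_1,\dots,Z_m$ such that (E) holds and the network with $F$ replaced by
$F+B$ satisfies
\[
 \E\,\rho(t)^2\le Ce^{-t}\rho(0)^2 .
\]
One constant $C$ serves for all $N$, all $g$ of operator norm at most $K$,
all signals, and all initial states.
\end{theorem}

Since Theorem~\ref{t:main} allows any $F$ under (E), no such bias and
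noise exist for the Gaussian networks when either homotopy group is
nontrivial. Its proof has three parts. First, topology prevents an element
from forgetting, in mean square, a perturbation that is independent of its
own noise. Second, any difference between the trials perturbs a positive
fraction of the elements. Third, these perturbations are asymptotically
independent of the noise of the element receiving them. Together these
facts give a renewal inequality that forces exponential growth.

We begin with the only properties of the couplings that we use. Here
$|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms, and
$\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\begin{lemma}\label{l:matrix}
There is $K$ such that, with probability tending to one,
\begin{gather}
 \|g\|\le K,\qquad \max_j\sum_i g_{ij}^4\le K/N,\label{g1}\\
 |y|_1+|gy|_1\ge\sqrt N\,|y|/K\quad\text{for all }y\in\mathbb R^N,
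 \label{g2}\\
 |\tr(g\Lambda_1g\Lambda_2\cdots g\Lambda_n)|
 \le K^n\|\Lambda_1\|_F\|\Lambda_2\|\cdots\|\Lambda_n\|\label{g3}
\end{gather}
for all $n\ge1$ and all real diagonal matrices $\Lambda_k$.
\end{lemma}

\begin{proof}
The bounds (\ref{g1}) are standard. Equation~(\ref{g2}) is a Kashin
splitting \cite{kashin}, and we recall the argument. For a unit vector
$y$, the coordinates of $gy$ are independent Gaussians of variance
$\gamma^2/N$. The volume of the $\ell^1$ ball gives
$\Prob(|gy|_1\le a\sqrt N)\le(Ca)^N\le e^{-N}$ for small $a$. For small
$b$, the unit vectors with at most $bN$ nonzero entries have an
$a/(2K)$-net of size at most $e^{N/2}$. With probability tending to one,
all these vectors therefore satisfy $|gy|_1\ge a\sqrt N/2$. A unit vector
with $|y|_1\le a'\sqrt N$ is within $a'/\sqrt b$ of a vector with at most
$bN$ nonzero entries, so $|gy|_1\ge a\sqrt N/4$ if $a'$ is small. This
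gives (\ref{g2}) after enlarging $K$.

In (\ref{g3}) let the norms on the right be at most one, and call the
trace $G(g)$. For $n>\log_2N$ we have
$|G|\le\sqrt N\|g\|^n\le(2\|g\|)^n$. The mean of $g$ has rank one and norm
$|\mu|$, so by telescoping it changes $G$ by at most $C^n$. We may thus
take $\mu=0$ and $n\le\log_2N$. The gradient of $G$ has Frobenius norm at
most $n\|g\|^{n-1}$. Gaussian integration by parts in the first factor $g$
writes $\E G$ as a sum of $n-1$ terms
$(\gamma^2/N)\E\tr(B_1B_2^{\mathsf T})$, with
$\|B_1\|\|B_2\|\le\|g\|^{n-2}$. With the Gaussian Poincar\'e inequality,
this gives $\E G^2\le C^n$.

Extend $G$ from $\{\|g\|\le3\gamma\}$, a convex set of probability tending
to one, with Lipschitz constant $n(3\gamma)^{n-1}$. The median of the
extension is at most $C^n$ in absolute value. By Gaussian concentration,
its absolute value exceeds $C_1^n$ with probability at most
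$2e^{-10n^2N}$ if $C_1$ is large. Choose a $1/(2n)$-net in each of the $n$
unit balls of diagonal matrices. There are at most
$(1+4n)^{nN}\le e^{4n^2N}$ combinations, and by multilinearity the
supremum of $|G|$ is at most twice its maximum over them. A union bound
over the nets and over $n$ completes the proof.
\end{proof}

From now on $g$ is any matrix satisfying (\ref{g1})--(\ref{g3}). Positive
constants $c$ and $C$ may change from line to line. They never depend on
$N$, on $g$ except through $K$, on the signals, or on the initial states.
The hypotheses of Theorem~\ref{t:main} are in force until its proof is
complete.

We next study a single element. A \emph{drive} is a measurable function
$p(t)$ with $|p|\le\sup|S|+s_*$, deterministic unless stated otherwise.
For a continuous deterministic $w(t)$, consider
\begin{align}
 dx&=(F+pZ)(x)\,dt+\sum_aZ_a(x)\circ dW^a,\label{unit}\\
 dv&=(DF+pDZ)(x)v\,dt+\sum_aDZ_a(x)v\circ dW^a+Z(x)w\,dt.\label{tangent}
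\end{align}
Thus $v\in T_xM$ is the linear response to a change $w$ of the drive. Let
$\Phi_{s,t}$ be the flow of diffeomorphisms generated by Eq.~(\ref{unit})
\cite{texts}.

Besides the support theorem we use two standard tools. By Girsanov's
theorem, any drive, even an adapted one, can be absorbed into $W^0$ on a
bounded time interval. Hence a $[0,1]$-valued functional of the solutions
that has mean $a$ at zero drive has mean at least $a^2/C$ at any drive.
The other tool is Aronson's bound \cite{aronson}. Take an elliptic
diffusion with smooth noise fields and bounded measurable drift, killed on
leaving a relatively compact connected open set. Its transition density at
a fixed positive time is bounded below on compact subsets, uniformly over
drifts with a given bound.

Fix $L=5\pi$. In case (P), choose a closed arc $U$ on which neither $Z$
nor $(Z'/Z)'$ vanishes. If there were none, $Z$ would be an exponential on
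each component of $\{Z\ne0\}$, and hence a constant. While the phase
$\phi$ is in $U$, the variables $\xi=\int d\phi/(\sigma Z)$ and
$\zeta=v/(\sigma Z)$ obey
\begin{equation}
 d\xi=[f(\xi)+p/\sigma]\,dt+dW^0,\qquad
 \dot\zeta=f'(\xi)\zeta+w/\sigma,
 \label{arc}
\end{equation}
where $f=1/(\sigma Z)$ and $f''=-\sigma Z(Z'/Z)'\neq0$. Let $U_0$ be an
open arc whose closure lies in the interior of $U$. If the noise is
replaced by a control, the phase rotates at unit speed under zero control,
and it can be held at the center of $U_0$ for any length of time. The
support theorem, compactness, and Girsanov's theorem therefore give, for
every drive and every $\phi$,
\begin{equation}
 \Prob\big(\Phi_{0,L}(\phi)\in U_0\big)\ge c,\qquad
 \Prob\big(\phi\in\Phi_{0,L}(U_0)\big)\ge c .
 \label{reach}
\end{equation}

Topology enters the proof of Theorem~\ref{t:main} only through the
following lemma.

\begin{lemma}\label{l:persist}
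For every drive, every $(x,v)\in TM$, and all $s\le t$, we have
$\E|D\Phi_{s,t}(x)v|^2\ge c|v|^2$.
\end{lemma}

\begin{proof}
Take $s=0$ and $|v|=1$. The process $\log|D\Phi_{0,t}v|$ has bounded drift
and bounded noise coefficients, which settles bounded $t$.

In case (E), Aronson's bound shows that the law of $(x(1),v(1))$ dominates
a multiple of the volume on $\{1\le|v|\le2\}$, or on one of its two
symmetric components if $d=1$. Since $\Phi_{1,t}$ is independent of the
past,
\[
 \E|D\Phi_{0,t}v|^2\ge c\,\E\int_M\|D\Phi_{1,t}\|_F^2 .
\]
The map $\Phi_{1,t}$ is homotopic to the identity. By White's theorem
\cite{white}, the infimum of this integral over smooth maps homotopic to
the identity is zero only if $\pi_1(M)=\pi_2(M)=0$.

In case (P), Eq.~(\ref{reach}) shows that with probability at least $c$ we
have $\phi(L)\in U_0$ and $D\Phi_{0,L}\ge c$. During the next unit of time
keep only paths that stay in $U$. Their endpoint has density at least $c$
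on $U_0$, and their multiplier is bounded below by Eq.~(\ref{arc}). For
$t\ge2L+1$ we obtain
\begin{align*}
 \E D\Phi_{0,t}&\ge c\,\E\,\mathrm{length}\big(\Phi_{L+1,t}(U_0)\big)\\
 &=c\int_0^{2\pi}\Prob\big(\phi\in\Phi_{L+1,2L+1}(U_0)\big)\,
 \E D\Phi_{2L+1,t}(\phi)\,d\phi\ \ge\ c',
\end{align*}
because the derivative of a circle diffeomorphism homotopic to the
identity integrates to $2\pi$. Jensen's inequality finishes the proof.
\end{proof}

Perturbations received at different times could still cancel each other.
To exclude this, we show that each one leaves a part of $v$ that cannot be
predicted from the position $x$.

\begin{lemma}\label{l:hidden}
Let $\mathcal K\subset C[0,L]\setminus\{0\}$ be compact. There is $c>0$
such that
\[
 \E|v(L)-V(x(L))|^2\ge c
\]
for every drive, every $w$ on $[-L,L]$ with $w|_{[0,L]}\in\mathcal K$,
every state $(x,v)$ at time $-L$, and every measurable vector field $V$.
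\end{lemma}

\begin{proof}
Condition on the state at time $0$. By Eq.~(\ref{reach}) and Girsanov's
theorem, it suffices to bound $\E\min\{1,|v(L)-V(x(L))|^2\}$ from below at
zero drive, for given data $(x,v)$ at time $0$, with $x\in\overline{U_0}$
in case (P). Dividing $v$, $w$, and $V$ by $\max\{1,|v(0)|\}$ only lowers
this quantity. The data $(x,v,w)$ then lie in a compact set on which
$(v,w)\ne(0,0)$. It remains to find a bound, uniform in $V$, near each
point of that set.

In case (E) there is $s\in(0,L)$ with $\Prob(v(s)\ne0)>0$. Otherwise
$v(0)=0$ and $Z(x(s))w(s)=0$ for all $s$, which forces $w=0$ because
$x(s)$ has full support. Some small open ball in $TM$ away from the zero
section thus contains $(x(s),v(s))$ with probability at least $c$, and
this persists for nearby data. By Aronson's bound the law of $(x(L),v(L))$
dominates a multiple of the volume on that ball. Integration along the
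fibers gives the claim.

In case (P), the law of the paths $\xi$ that stay in $U$ dominates a
multiple of Wiener measure, since its density is
$\exp[\int_{\xi(0)}^{\xi(L)}f-\frac12\int_0^L(f^2+f')\,dt]$. Let $\xi$ and
$\tilde\xi$ be independent Brownian bridges from $\xi(0)$ to $\xi_1$, and
let $\zeta$ and $\tilde\zeta$ be the corresponding solutions of the second
equation in (\ref{arc}). By the triangle inequality our quantity is at
least
\[
 c\int_{U_0}d\xi_1\,\E\Big[\min\{1,|\zeta(L)-\tilde\zeta(L)|^2\};\
 \xi,\tilde\xi\text{ stay in }\operatorname{int}U\Big].
\]
This expression does not involve $V$, and it is lower semicontinuous in
the data by Fatou's lemma. It is positive unless $\zeta(L)$ is constant on
the paths in $\operatorname{int}U$ with given endpoints. The first
variation of $\zeta(L)$ is
\[
 \int_0^L e^{\int_s^Lf'(\xi)\,dt}f''(\xi(s))\,\zeta(s)\,\delta\xi(s)\,ds .
\]
Since $f''\ne0$, constancy would imply $\zeta\equiv0$, and hence
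$(v,w)=(0,0)$.
\end{proof}

The last two lemmas show that perturbations accumulate without decay. Put
$\tau=2L$.

\begin{lemma}\label{l:sum}
Given $\mathcal K$, there is $c>0$ such that for all $n$, all drives, all
$w$, all initial data, and all numbers $r_l>0$,
\begin{equation}
 \E|v(n\tau)|^2\ge c\sum_{l=1}^{n-1}r_l\,
 \mathbf 1\big\{r_l^{-1/2}w(l\tau+\cdot)\in\mathcal K\big\}.
 \label{sum}
\end{equation}
\end{lemma}

\begin{proof}
Let $t_l=l\tau-L$, and let $\mathcal H_l$ be generated by $x(t_l)$ and the
noise increments after $t_l$. These $\sigma$-fields decrease with $l$. Put
$V_l(x(t_l))=\E[v(t_l)|x(t_l)]$, and let $v^l$ solve Eq.~(\ref{tangent})
from this value at time $t_l$. The equation is affine in $v$, so
$\E[v(n\tau)|\mathcal H_l]=v^l(n\tau)$. The differences
\[
 v^l(n\tau)-v^{l+1}(n\tau)
 =D\Phi_{t_{l+1},n\tau}\big[v^l(t_{l+1})-V_{l+1}(x(t_{l+1}))\big]
\]
are increments of a reverse martingale. Their mean squares therefore sum
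to at most $\E|v(n\tau)|^2$. Apply Lemma~\ref{l:persist} conditionally on
the past at $t_{l+1}$. Then apply Lemma~\ref{l:hidden}, scaled by
$r_l^{1/2}$, on $[t_l,t_{l+1}]=[l\tau-L,l\tau+L]$.
\end{proof}

We also need a difference of states to be visible in the output. Put
$k_a=Dh\,Z_a$.

\begin{lemma}\label{l:observe}
Let $x(t)$ and $\bar x(t)$ solve Eq.~(\ref{unit}) with the same noise and
the same adapted drive. With probability at least $c$,
\[
 Q:=\sum_a\int_0^L[k_a(\bar x)-k_a(x)]^2dt\ \ge\ c\,|\bar x(0)-x(0)|^2 .
\]
\end{lemma}

\begin{proof}
We may take zero drive. Compactify the set of distinct initial pairs by
adding the unit tangent vectors along the diagonal. The ratio
$Q/|\bar x(0)-x(0)|^2$ extends continuously, with derivatives in place of
differences. By compactness it suffices to show that, at each point, the
ratio is positive with positive probability.

All $k_a$ vanish at a maximum of $h$, and under either hypothesis they do
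not all vanish identically. Some $k_a$ is therefore nonconstant. In case
(E) the pair has full support off the diagonal, and the tangent process
has full support in a component of $\{v\ne0\}$. The claim follows.

In case (P) we use the support theorem. One rotation under zero control
suffices for tangent vectors, and also for pairs whose difference is not a
period of $k_0$. The periods of $k_0$ form a finite subset of the circle.
If the difference is one of them, it is not a period of $Z$, so
$Z(x)\ne Z(\bar x)$ at some time during the first rotation. A short
control at that time moves the difference off the finite set, and a second
rotation gives $Q>0$.
\end{proof}

We now return to the network. For two distinct initial states define
\[
 v_i=\frac{x_i'-x_i}{\rho(0)},\quad
 y_i=\frac{h(x_i')-h(x_i)}{\rho(0)},\quad
 u=gy,\quad w_i=S'(I_i)u_i,\quad
 r=\frac{|v|^2}{N}=\frac{\rho^2}{\rho(0)^2}.
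\]
The It\^o drifts of $v_i$ and $y_i$ are at most $C(|v_i|+|u_i|)$ in size,
their noise coefficients are at most $C|v_i|$, and $|u|\le C|v|$. Hence
\begin{equation}
 \text{the drift and the quadratic variation rate of $\log r$ are
 bounded by $C$.}
 \label{apriori}
\end{equation}
In particular all positive and negative moments of $r$ are bounded on
bounded time intervals.

Choose an index $\iota$ uniformly and independently of the noise, and set
\[
 \Xi=\Big(x_\iota,\ v_\iota,\ I_\iota,\ u_\iota,\
 \int_0^{\cdot}s_\iota\,dt,\ W_\iota\Big).
\]
On a bounded time interval the laws of $\Xi$ are tight in the uniform
topology, over all $N$, $g$, signals, and initial pairs. Indeed,
$\|g\|\le K$ bounds the initial values and drifts of $I_\iota$ and
$u_\iota$ in $L^2$, and it bounds the quadratic variation rate of
$I_\iota$. The rate for $u_i$ is at most $C\sum_jg_{ij}^2|v_j|^2$. By
Eq.~(\ref{g1}) and the Cauchy--Schwarz inequality, the average of its
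square over $i$ is at most $Cr^2$. Kolmogorov's criterion thus applies to
the martingale parts. For $v_\iota$ it applies after restricting to
bounded $|v_\iota(0)|$ and stopping when $|u_\iota|$ reaches a large
level. The remaining components have bounded coefficients.

The next lemma shows that any difference, however localized, spreads to a
positive fraction of the network.

\begin{lemma}\label{l:spread}
There are $\eta>0$ and a compact set
$\mathcal K\subset C[0,L]\setminus\{0\}$ with the following property. For
$N\ge1/\eta$ and any distinct initial states, with probability at least
$\eta$, at least $\eta N$ elements have $w_i|_{[0,L]}\in\mathcal K$.
\end{lemma}

\begin{proof}
It suffices to obtain $\Prob(w_\iota\in\mathcal K)\ge2\eta$. By tightness,
this can fail only if $\sup_{[0,L]}|w_\iota|\to0$ in probability along
some sequence of networks with $N\to\infty$. Since $S'>0$ and $I_\iota$ is
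tight, the same then holds for $u_\iota$. The identity
$[u_\iota]_L=u_\iota(L)^2-u_\iota(0)^2-2\int_0^L u_\iota\,du_\iota$ shows
that the quadratic variation $[u_\iota]_L$ also tends to zero in
probability.

Let $q_j=[y_j]_L$. Different elements have independent noises, so
$[u_i]_L=\sum_jg_{ij}^2q_j$. Apply Eq.~(\ref{g2}) to a coordinate vector
and use $\|g\|\le K$. For large $N$, any set $\mathcal I$ that omits at
most $N/(16K^4)$ indices satisfies
$\sum_{i\in\mathcal I}|g_{ij}|\ge\sqrt N/(2K)$ for all $j$, and therefore
$\sum_{i\in\mathcal I}g_{ij}^2\ge1/(4K^2)$. Summing $[u_i]_L$ over the
indices at which it is small gives
\begin{equation}
 N^{-1}\sum_jq_j\to0\quad\text{in probability}.
 \label{qsmall}
\end{equation}

Put $e_j=\E\int_0^L|u_j|\,dt$, and suppose $v_j(0)\neq0$. Let $\bar x_j$
start at $x_j'(0)$ and follow the drive $S(I_j)+s_j$ of the first trial.
Stop at time $L$, or earlier if $\int|u_j|\,dt$ reaches $\beta|v_j(0)|$.
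Up to that time Gronwall's inequality gives
$\E\sup|\bar x_j-x_j'|^2\le C\beta^2\rho(0)^2|v_j(0)|^2$. The variable
$\rho(0)^2q_j$ is the integral $Q$ for the pair $(x_j,x_j')$. Comparing it
with that for $(x_j,\bar x_j)$ and using Lemma~\ref{l:observe}, we find
for a small fixed $\beta\in(0,1)$
\[
 \Prob\big(q_j\ge\beta|v_j(0)|^2\big)\ge2\beta-\frac{e_j}{\beta|v_j(0)|}.
\]
For $j$ in $\mathcal U=\{j:e_j\le\beta^2|v_j(0)|\}$ it follows that
$\E\min\{q_j,|v_j(0)|^2\}\ge\beta^2|v_j(0)|^2$. Since $|v(0)|^2=N$,
Eq.~(\ref{qsmall}) and bounded convergence give the first part of
\begin{equation}
 \sum_{j\in\mathcal U}|v_j(0)|^2=o(N),\qquad
 |v_j(0)|\le\beta^{-2}e_j\quad(j\notin\mathcal U).
 \label{split}
\end{equation}

Second moments of $u_\iota(t)$ and $v_\iota(t)$ are bounded, so their
convergence in probability implies convergence in mean. Thus
$\sum_je_j=o(N)$, and Eq.~(\ref{split}) gives $v_\iota(0)\to0$. Because
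$u_\iota\to0$ as well, stopping and Gronwall's inequality give
$v_\iota(t)\to0$ for $t\le L$. Hence $\E|y(t)|_1+\E|u(t)|_1=o(N)$, and
Eq.~(\ref{g2}) improves this to $\E|u(t)|\le K\E|y(t)|=o(\sqrt N)$. By
Minkowski's inequality and dominated convergence,
\[
 \Big(\sum_je_j^2\Big)^{1/2}\le\int_0^L\E|u(t)|\,dt=o(\sqrt N).
\]
Equation~(\ref{split}) now gives $|v(0)|^2=o(N)$, a contradiction.
\end{proof}

To apply Lemma~\ref{l:sum}, we need the input of a typical element to be
independent of its own noise. This decoupling underlies the dynamical
mean-field theory of asymmetric networks \cite{scs,bag}. Here it must hold
for initial states that depend on $g$ in any way, and for arbitrarily
small $\rho(0)$. The loop bound (\ref{g3}) provides this uniformity.

\begin{lemma}\label{l:cavity}
Fix $T$. Let $\Theta_i$ be a fixed smooth, compactly supported function of
$x_i(0)$, $v_i(0)$, and the values of $I_i$, $u_i$, $\int_0^{\cdot}s_i$ at
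finitely many times in $[0,T]$. Let $\psi$ be a smooth function of
finitely many values of a Wiener path, bounded with its derivatives and of
mean zero. Then $X=N^{-1}\sum_i\Theta_i\psi(W_i)$ satisfies
$\E X^2\le CN^{-2/5}$, where $C$ may depend on $T$, $\Theta$, and $\psi$.
\end{lemma}

\begin{proof}
Extend all fields and $h$ smoothly, with compact support, to the ambient
space. Let $J_j(s,t)$ be the fundamental matrix of the homogeneous part of
Eq.~(\ref{tangent}) along $x_j$, with drive $S(I_j)+s_j$. Define diagonal
$N\times N$ matrices by
\[
 R^a(s,t)_{jj}=Dh(x_j(t))J_j(s,t)Z_a(x_j(s)),\qquad
 R(s,t)_{jj}=\sigma^{-1}S'(I_j(s))R^0(s,t)_{jj}.
\]
Let $\mathcal D_s^{i,a}$ be the Malliavin derivative with respect to
$W_i^a$ \cite{texts}. By variation of constants, the matrix
$A(s,t)_{ji}=\mathcal D_s^{i,a}I_j(t)$ satisfies
$A(s,t)=gR^a(s,t)+\int_s^tgR(t',t)A(s,t')\,dt'$ for $s\le t$. Therefore
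\begin{equation}
 A(s,t)=\sum_{n\ge1}\int_{s<t_1<\dots<t_{n-1}<t}
 gR(t_{n-1},t)\cdots gR(t_1,t_2)\,gR^a(s,t_1)\,dt_1\cdots dt_{n-1},
 \label{dyson}
\end{equation}
where the first term is $gR^a(s,t)$. With primes marking the second trial,
the corresponding derivative of $u$ is $\tilde A=(A'-A)/\rho(0)$.

Let $\mathcal F_s$ denote the past of the noise. The equation for $J_j$
has bounded coefficients, so
$\E[\|J_j(s,t)\|^k|\mathcal F_s]\le(Ce^{Ck(t-s)})^k$ for $k\ge2$. Each
diagonal factor $R_\bullet$ in Eq.~(\ref{dyson}), from either trial, thus
obeys
\[
 \E\big[\|R_\bullet(s,t)\|^k\,\big|\,\mathcal F_s\big]
 \le N(Ce^{Ck(t-s)})^k .
\]
Take $k=20n$ and condition successively. A product of at most $n$ such
norms on nonoverlapping intervals then has $L^4$ norm at most
$C^nN^{1/20}$.

The difference $(J_j'-J_j)/\rho(0)$ starts at zero and solves a linear
equation with bounded coefficients. Its forcing, in the drift and in the
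noise, is at most $C(|v_j|+|u_j|)\|J_j\|$. The $\ell^2$ norm of this
forcing over $j$ is at most $C|v|\max_j\|J_j\|$, which is
$O(N^{1/2+1/20})$ in $L^4$. The other factors in $R_\bullet$ are Lipschitz
in $x_j$ and $I_j$. The Burkholder and Gronwall inequalities therefore
bound $\|R_\bullet'-R_\bullet\|_F/\rho(0)$ by $CN^{1/2+1/20}$ in $L^4$.
The same bound holds for $\|R_\bullet\|_F$.

Telescope the $n$th term of $\tilde A$ into $n$ products, each containing
one difference. The sum of the absolute diagonal entries of a product is
its trace against a diagonal sign matrix, which can be absorbed into the
last factor. By cyclicity, any one factor in Eq.~(\ref{g3}) may carry the
Frobenius norm. The time simplex has volume at most $T^{n-1}/(n-1)!$, so
we can sum over $n$ and obtain
\begin{equation}
 \E\Big[\|A\|_F+\|\tilde A\|_F
 +\sum_i\big(|A_{ii}|+|\tilde A_{ii}|\big)\Big]\le CN^{3/5}.
 \label{diag}
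\end{equation}

By the Clark--Ocone formula, $\psi(W_i)$ is a stochastic integral with
respect to $W_i$ with a bounded integrand. Integration by parts in
$\E X^2=N^{-1}\sum_i\E[X\Theta_i\psi(W_i)]$ gives
\[
 \E X^2\le\frac CN\sum_{i,a}\int
 \E\Big[|\mathcal D_s^{i,a}\Theta_i|
 +\frac1N\sum_j|\mathcal D_s^{i,a}\Theta_j|+\frac1N\Big]ds ,
\]
with the integral over a bounded interval. The chain rule,
Eq.~(\ref{diag}), and the inequality $\sum_{ij}|A_{ji}|\le N\|A\|_F$, used
also for $\tilde A$, bound this by $CN^{-2/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first show that there are $T,\delta>0$ and $N_0$ such that
\begin{equation}
 \E\log r(T)\ge1\qquad\text{whenever }N\ge N_0\text{ and }
 0<\rho(0)\le\delta .
 \label{drift}
\end{equation}
Fix $T=n\tau$, and take any sequence of networks, signals, and initial
pairs with $N\to\infty$ and $\rho(0)\to0$. Let $r_l=r(l\tau)$. Let
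$\chi_l$ be the indicator that at least $\eta N$ elements satisfy
$r_l^{-1/2}w_i(l\tau+\cdot)\in\mathcal K$. By Lemma~\ref{l:spread} and the
Markov property,
\begin{equation}
 \Prob(\chi_l=1|\mathcal F_{l\tau})\ge\eta .
 \label{success}
\end{equation}
Put $\Gamma=(\log r_1,\dots,\log r_n,\chi_1,\dots,\chi_{n-1})$ and pass to
a subsequence along which $(\Gamma,\Xi)$ converges in law. Write
$(x,v,I,u,\int s,W)$ for the limit of $\Xi$; here $|s|\le s_*$.

Since $\rho(0)\to0$, the difference quotients in the equation for
$v_\iota$ converge locally uniformly to derivatives. The integrators are
Wiener processes and uniformly Lipschitz functions, so the stochastic
integrals converge as well \cite{kp}. Thus $(x,v)$ solves
Eqs.~(\ref{unit}) and (\ref{tangent}) with $p=S(I)+s$ and $w=S'(I)u$. For
any bounded continuous function $b$, Lemma~\ref{l:cavity} gives
$\E[b(\Gamma)\Theta_\iota\psi(W_\iota)]=\E[b(\Gamma)X]\to0$. In the limit,
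$W$ is therefore independent of $(\Gamma,x(0),v(0),I,u,\int s)$. By
pathwise uniqueness, conditioning on these variables leaves a solution
with deterministic $p$ and $w$. Lemma~\ref{l:sum} applies to it.

Because $\iota$ is uniform, Fatou's lemma and the portmanteau theorem for
the closed set $\mathcal K$ give, in the limit,
\[
 \E\big[|v(k\tau)|^2\,\big|\,\Gamma\big]\le r_k,\qquad
 \Prob\big(r_l^{-1/2}w(l\tau+\cdot)\in\mathcal K\,\big|\,\Gamma\big)
 \ge\eta\chi_l .
\]
Inserting these in Eq.~(\ref{sum}), we arrive at the renewal inequality
\begin{equation}
 r_k\ge c_1\sum_{l=1}^{k-1}\chi_lr_l\qquad(k\le n)
 \quad\text{almost surely},
 \label{renewal}
\end{equation}
with $c_1\in(0,1]$ independent of $n$. Let $\nu$ be the first
$l\in[1,n-1]$ with $\chi_l=1$, or $n$ if there is none. Each later index
with $\chi_l=1$ multiplies the sum by at least $1+c_1$. Hence
\[
 \log r_n\ge\log r_\nu+\log c_1
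 +\Big(\sum_{l=1}^{n-1}\chi_l-1\Big)\log(1+c_1).
\]
Before the limit, Eqs.~(\ref{apriori}) and (\ref{success}) give
$\E\sum_l\chi_l\ge\eta(n-1)$ and
\[
 \E|\log r_\nu|\le\sum_{l=0}^{n-1}
 \E\big[|\log(r_{l+1}/r_l)|;\ \nu>l\big]
 \le C\sum_{l\ge0}(1-\eta)^{l/2}.
\]
All these variables are uniformly integrable. Every subsequential limit of
$\E\log r(T)$ is thus at least $\eta(n-1)\log(1+c_1)-C$, with $C$
independent of $n$. Choose $n$ so that this exceeds $2$. The sequence was
arbitrary, so Eq.~(\ref{drift}) follows.

Equation~(\ref{apriori}) bounds the exponential moments of $\log r(T)$.
For $\rho(0)\le\delta$ and small $\varepsilon$ we thus have
$\E\,r(T)^{-\varepsilon/2}\le1-\varepsilon/2+C\varepsilon^2
\le1-\varepsilon/4$. For $\rho(0)>\delta$ we have
$\E\rho(T)^{-\varepsilon}\le C$. In both cases
\[
 \E\rho(T)^{-\varepsilon}\le(1-\varepsilon/4)\rho(0)^{-\varepsilon}+C .
\]
This holds for all initial pairs and signals, so it can be iterated
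indefinitely at fixed $N\ge N_0$. Using Eq.~(\ref{apriori}) between
multiples of $T$, we obtain Eq.~(\ref{main}).

Finally, multiply Eq.~(\ref{main}) by $\rho(0)^\varepsilon$ and let
$x'(0)$ approach $x(0)$ in a unit direction $v$. Fatou's lemma gives
$\E|D\Psi_tv|^{-\varepsilon}\le Ce^{-ct}$. The Borel--Cantelli lemma
yields Eq.~(\ref{lyap}) along integer times. It extends to all times
because $\log|D\Psi_tv|$ also has bounded drift and quadratic variation
rate.
\end{proof}

When both homotopy groups vanish, an element can be made to forget
perturbations in mean square. We construct such an element from a Morse
function, using a semiclassical estimate of the kind introduced by Witten
\cite{witten}.

\begin{proof}[Proof of Theorem~\ref{t:converse}]
There is a Morse function $V$ on $M$ with no critical point of index $1$
or $2$. For $d\ge6$ this follows from Smale's theorem that a closed simply
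connected manifold has a Morse function with the least numbers of critical
points allowed by its integral homology \cite{smale}. For $d\le5$ the
manifold is a homotopy sphere with $d\ge3$. It is diffeomorphic to $S^d$
if $d=3$ or $5$ \cite{poincare}, and on $S^d$ we take the height function.

Choose a metric that is Euclidean in Morse charts, in which
$V=\mathrm{const}+\frac12\sum_k\pm z_k^2$. Embed $M$ isometrically with
coordinate functions $\ell_a$, and put $X_a=\nabla\ell_a$. Then
$\sum_aX_a^2=\Delta$. Changing the embedding changes $\rho$ only by a
bounded factor. Consider
\begin{equation}
 dx=-\nabla V\,dt+\sqrt{2\alpha}\sum_aX_a\circ dW^a .
 \label{gradient}
\end{equation}
Let $\kappa(x)$ be the least eigenvalue of the Hessian of $V$. For a
tangent vector $v(t)$ with $|v(0)|=1$, the drift of $\log|v|$ is at most
$-\kappa+C\alpha$, and its quadratic variation rate is at most $C\alpha$.
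H\"older's inequality gives
\[
 \E|v(t)|^2\le e^{C\alpha t}
 \Big(\E\,e^{-\frac52\int_0^t\kappa(x)\,ds}\Big)^{4/5}.
\]
After conjugation by $e^{-V/(2\alpha)}$, the Feynman--Kac semigroup on the
right is $e^{-tH}$, with
\[
 H=-\alpha\Delta+\frac{|\nabla V|^2}{4\alpha}-\frac{\Delta V}2
 +\frac52\kappa .
\]
For any vector field $Y$, expanding
$\int|\sqrt\alpha\nabla\psi+Y\psi/(2\sqrt\alpha)|^2\ge0$ shows that, as
quadratic forms,
\begin{equation}
 H\ge\frac{|\nabla V|^2-|Y|^2}{4\alpha}
 +\frac{\operatorname{div}Y-\Delta V}2+\frac52\kappa .
 \label{form}
\end{equation}
In each Morse chart take $Y=(1-\frac1{2d})z$, multiplied by a cutoff with
values in $[0,1]$ that equals one near the critical point. Take $Y=0$
outside the charts. Then $|Y|\le(1-\frac1{2d})|\nabla V|$. Near a critical
point of index $k$, the last two terms of Eq.~(\ref{form}) add to
$k-\frac14+\frac52\kappa$. This equals $\frac94$ for $k=0$ and is at least
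$\frac14$ for $k\ge3$. Elsewhere the first term is at least $c/\alpha$.
Thus $H\ge\frac14$ for small $\alpha$. The kernel of $e^{-H}$ is bounded,
so $\E|v(t)|^2\le C_\alpha e^{-(1/5-C\alpha)t}$ uniformly in the initial
point.

Fix $\alpha$ and $t_0$ such that $\E|v(t_0)|^2\le\frac12|v(0)|^2$ for all
initial data. The function $P(x,v)=\int_0^{t_0}\E_{x,v}|v(t)|^2dt$ is
smooth and is a positive definite quadratic form in $v$. The generator
$\mathcal L$ of the tangent process of Eq.~(\ref{gradient}) satisfies
$\mathcal LP=\E_{x,v}|v(t_0)|^2-|v|^2\le-\frac12|v|^2$.

Now take $B=-\lambda\nabla V$, and let $Z_1,\dots,Z_m$ be the fields
$\sqrt{2\lambda\alpha}X_a$ together with all $\ell_bX_a$. Their span
contains $\ell X_a$ for every affine function $\ell$. Choosing
$\ell(x)=1$ and $\ell(x')=0$, or $\ell(x)=0$ and $d\ell(v)=1$, verifies
(E). Apply the generator of the linearized network to $\sum_iP(x_i,v_i)$.
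The terms containing $\lambda$ contribute at most $-\lambda|v|^2/2$. All
others, including the coupling, contribute at most $C(1+K)|v|^2$, with $C$
independent of $\lambda$ and $N$. For large $\lambda$ this gives
$\E|D\Psi_tv|^2\le Ce^{-t}|v|^2$. Integration along a minimizing geodesic
of $M^N$ between the two initial states completes the proof.
\end{proof}

The simplest example of Theorem~\ref{t:main} is the theta neuron,
$Z(\phi)=1-\cos\phi$. Condition (P) holds for every smooth nonconstant
pulse $h$, however narrow. The mean coupling $\mu$ is arbitrary, and we
have not assumed that the network fires asynchronously. A constant signal
with $S(0)+s_i<-1/2$ makes the isolated neurons subthreshold, and this
case is covered too. So are phase response functions that change sign.
Within the present model, the theorem confirms the prediction of
Ref.~\cite{tf08} that every nonzero coupling limits precision. It excludes
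a size-independent threshold of the kind proposed in Ref.~\cite{tf07}.

The consequence for population codes suggested in Ref.~\cite{tf08} also
has a rigorous form in terms of phases. For
$t\ge(\varepsilon/c)\log(1/\rho(0))$, Eq.~(\ref{main}) gives
$\Prob(\rho(t)<2a)\le Ca^\varepsilon$. When $\rho(t)\ge2a$, a fraction at
least $ca^2$ of the neurons differ between trials by more than $a$. A
decoder that samples $k$ neurons independently at random therefore finds
all of them reproduced to within $a$ with probability at most
$Ca^\varepsilon+e^{-ca^2k}$.

A second example is a network of unit vectors on $S^d$ driven by
nondegenerate noise. Rotators ($d=1$) and classical spins ($d=2$) always
lose precision in a large network. For $d\ge3$ a suitable stimulus makes
them precise at any prescribed coupling strength. Elements with several
phases, which live on a torus, and rigid rotors, which live on $SO(3)$,
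belong to the imprecise class.

Several restrictions remain. We used saturation to control the few
elements that could otherwise receive very large inputs, and we have not
removed it. The pulses are smooth rather than delta functions, and sparse
networks do not satisfy Eq.~(\ref{g2}). Conductance-based neurons are
covered only through their phase models. The constants come partly from
compactness, and the required size $N_0$ depends on the coupling and the
noise. There is thus no conflict with precise responses observed at a
fixed size \cite{tf07,lsy}. We do not determine the shape of the
distribution of phase differences. In dimension four, the only manifolds
left undecided are exotic spheres, if any exist.

Ref.~\cite{tf08} closed by comparing the loss of precision with chaos.
Under the hypotheses of Theorem~\ref{t:main}, the comparison holds in the
strict sense. Infinitesimal differences grow exponentially, and any
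nonzero difference reaches a size independent of $N$ within a time of
order $\log(1/\rho(0))$. Common noise contracts almost every short arc of
the phase circle, but it cannot contract the circle itself. Some arc is
always stretched, and a large network passes that stretching on from
neuron to neuron.

\begin{thebibliography}{99}

\bibitem{bryant} H. L. Bryant and J. P. Segundo, J. Physiol.
\textbf{260}, 279 (1976); Z. F. Mainen and T. J. Sejnowski, Science
\textbf{268}, 1503 (1995).

\bibitem{tanaka} J. Teramae and D. Tanaka, Phys. Rev. Lett. \textbf{93},
204103 (2004); D. S. Goldobin and A. Pikovsky, Phys. Rev. E \textbf{71},
045201(R) (2005).

\bibitem{tf08} J. Teramae and T. Fukai, Phys. Rev. Lett. \textbf{101},
248105 (2008); arXiv:0906.3940.

\bibitem{tf07} J. Teramae and T. Fukai, arXiv:0708.0862.

\bibitem{lsy} K. K. Lin, E. Shea-Brown, and L.-S. Young, arXiv:0708.3061;
arXiv:0708.3063; arXiv:0805.3523.

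\bibitem{lajoie} G. Lajoie, K. K. Lin, and E. Shea-Brown, Phys. Rev. E
\textbf{87}, 052901 (2013); G. Lajoie, J.-P. Thivierge, and
E. Shea-Brown, arXiv:1311.7128.

\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev.
Lett. \textbf{61}, 259 (1988).

\bibitem{clark} D. G. Clark, arXiv:2610.12426.

\bibitem{suppress} L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys.
Rev. Lett. \textbf{69}, 3717 (1992); K. Rajan, L. F. Abbott, and
H. Sompolinsky, Phys. Rev. E \textbf{82}, 011903 (2010); J. Schuecker,
S. Goedeke, and M. Helias, Phys. Rev. X \textbf{8}, 041029 (2018).

\bibitem{global} J. Teramae and Y. Kuramoto, arXiv:nlin/0102006;
K. A. Takeuchi, H. Chat\'e, F. Ginelli, A. Politi, and A. Torcini, Phys.
Rev. Lett. \textbf{107}, 124101 (2011); D. Velasco, J. M. L\'opez, and
D. Paz\'o, arXiv:2110.01949.

\bibitem{rigorous} A. Blumenthal, J. Xue, and Y. Yang, arXiv:2004.10626;
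J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, Invent. Math.
\textbf{227}, 429 (2022).

\bibitem{li} X.-M. Li, Probab. Theory Relat. Fields \textbf{100}, 417
(1994); K. D. Elworthy and S. Rosenberg, Geom. Funct. Anal. \textbf{6}, 51
(1996).

\bibitem{kashin} B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{41},
334 (1977).

\bibitem{texts} H. Kunita, \emph{Stochastic Flows and Stochastic
Differential Equations} (Cambridge University Press, 1990); D. Nualart,
\emph{The Malliavin Calculus and Related Topics}, 2nd ed. (Springer,
2006).

\bibitem{aronson} D. G. Aronson, Ann. Scuola Norm. Sup. Pisa \textbf{22},
607 (1968).

\bibitem{white} B. White, J. Differential Geom. \textbf{23}, 127 (1986).

\bibitem{bag} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields
\textbf{102}, 455 (1995).

\bibitem{kp} T. G. Kurtz and P. Protter, Ann. Probab. \textbf{19}, 1035
(1991).

\bibitem{witten} E. Witten, J. Differential Geom. \textbf{17}, 661 (1982).

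\bibitem{smale} S. Smale, Amer. J. Math. \textbf{84}, 387 (1962).

\bibitem{poincare} J. Morgan and G. Tian, \emph{Ricci Flow and the
Poincar\'e Conjecture} (American Mathematical Society, 2007), for
Perelman's theorem; J. Milnor, \emph{Lectures on the h-Cobordism Theorem}
(Princeton University Press, 1965), Sec.~9.

\end{thebibliography}

\end{document}
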